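\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\T}{\intercal}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rpsd}{r_{\mathrm{psd}}}
\newcommand{\opt}{\mathrm{OPT}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\tr}{trace}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{The Reach of Invex Relaxation: A Yannakakis Theorem for Non-Convex
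Programs and a Sample Barrier for Sparse Mixed Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An invex relaxation is a possibly non-convex program in which every KKT point
is a global minimizer. Barik and Honorio proposed such relaxations as a way
around the hardness of sparse mixed linear regression. We determine how large
they must be. The objective is affine in the instance, but it and the
constraints are otherwise arbitrary smooth functions. For every polytope in
$\real^D$, the least number of inequalities in an exact invex relaxation equals,
up to a factor $O(D)$, the largest nonnegative rank of the slack matrix of the
facets through one vertex. With matrix inequalities, the answer is the positive
semidefinite rank. With nondegenerate constraints, and for strict-saddle
landscapes on manifolds, it is the largest vertex degree. Consequently, perfect
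matching has an invex relaxation over a polytope of polynomial size, although
all its linear programs have exponential size. Mixed linear regression, maximum
cut and the traveling salesman problem have no exact invex relaxation of
polynomial size. On noisy random data, we prove that a nondegenerate invex or
strict-saddle relaxation of $s$-sparse mixed linear regression needs nearly
$s^2$ samples to be tight, even at quasi-polynomial size. No result uses a
complexity assumption or a symmetry assumption.
\end{abstract}

\section{Introduction}

In sparse mixed linear regression (MLR) one observes
\begin{equation}\label{eq:model}
y_i=\inner{X_i}{\beta^*_{z_i^*}}+e_i,\qquad i=1,\dots,n,
\end{equation}
where $\beta_1^*,\beta_2^*\in\real^d$ have at most $s$ non-zero entries each,
the labels $z_i^*\in\{1,2\}$ are hidden, and $e_i$ is noise. Fitting this model
is NP-hard \cite{YCS}. Barik and Honorio \cite{BH} proposed a strategy in two
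steps. First, lift the problem to a non-convex program that is \emph{invex} for
all data, so that every Karush--Kuhn--Tucker (KKT) point is optimal. Second,
show by a primal-dual witness that the desired solution is a KKT point for
typical data.

This strategy makes sense for any combinatorial problem, and it raises a basic
question. Convexity is used in a relaxation to rule out spurious stationary
points. If we keep that conclusion and give up convexity, which problems acquire
small relaxations? For linear programs the corresponding question is answered by
the theorem of Yannakakis \cite{Yan}. We prove its non-convex counterpart, and
then return to \eqref{eq:model} with random data.

\paragraph{Related Work.}
Invexity is due to Hanson \cite{Han}. Martin \cite{Mar} identified the variant
that is equivalent to sufficiency of the KKT conditions, and \cite{BSH} studies
algorithms. The least size of a linear or semidefinite formulation of a polytope
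is a factorization rank of its slack matrix \cite{Yan,GPT,FMPTW}. Strong lower
bounds on these ranks appear in \cite{FMPTW,Rot,LRS}, and we use them as they
stand. Ventura and Eisenbrand \cite{VE} found that the cone at a vertex of the
perfect matching polytope has a small linear formulation. Walter and Weltge
\cite{WW} studied such cones for other polyhedra. We show that this local
quantity governs global non-convex formulations.

The closest work on landscapes is by Levin, Kileel and Boumal \cite{LKB}. They
characterize, through tangent cones, when a given smooth parametrization maps
critical points to stationary points. Our lower bounds start from the same
linearization. The set of instances for which a fixed point is optimal is also
used to bound the dimension of convex surrogate losses \cite{FFW}; see
\cite{FGV,CMW} for other bounds on convex losses. Lower bounds on
overparameterization are known for particular parametrizations, such as that of
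Burer and Monteiro \cite{WaW}. The role of vertex degrees in discrete local
search goes back to \cite{SWB}.

For sparse MLR, a gap between $s\log d$ and $s^2$ samples is known for
statistical queries \cite{FLWY}, for low-degree polynomials \cite{AV}, and under
a planted clique conjecture \cite{BB}. For sparse phase retrieval it is known
for one specific convex relaxation \cite{LV}. These results do not constrain
relaxations whose objective may be hard to compute.

\paragraph{Contribution.}
\begin{itemize}
\item \textbf{A Characterization}: We determine the size of exact invex
relaxations of every polytope, up to a factor linear in the dimension
(Theorem~\ref{thm:main}). We do the same for nondegenerate constraints and
strict-saddle landscapes (Theorem~\ref{thm:degree}).
\item \textbf{An Exponential Gain}: Invexity bypasses Rothvoss's lower bound for
perfect matching (Corollary~\ref{cor:matching}).
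\item \textbf{Unconditional Limits}: MLR, maximum cut and the traveling salesman
problem have no small exact invex relaxation (Corollary~\ref{cor:hard}). A
strict-saddle landscape for maximum cut on $k$ nodes needs exactly $2^{k-1}-1$
parameters (Corollary~\ref{cor:saddle}).
\item \textbf{A Sample Barrier}: For nondegenerate invex and strict-saddle
relaxations, the witness step cannot succeed much below $s^2$ samples
(Theorem~\ref{thm:random}). The proof rests on a decomposition of sums of
independent matrices that are usually positive semidefinite.
\end{itemize}

\section{Problem Setup}

A \emph{problem} consists of a set of solutions, a convex set $\cC$ of
instances, and a cost $F_c(x)$ that is affine in $c\in\cC$. We minimize the cost
over solutions $x$, and write $\opt$ for the minimum. We study two kinds of
problems.

\begin{definition}[Polytope problem]
Let $K\subset\real^D$ be a polytope with at least two vertices. The solutions
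are its vertices, $\cC$ is the Euclidean unit ball, and $F_c(x)=\inner{c}{x}$.
\end{definition}

\begin{definition}[Standard MLR]
A solution is $x=(z,\beta_1,\beta_2)$, with $z\in\{1,2\}^n$ and $s$-sparse
$\beta_1,\beta_2\in\real^d$. An instance is a tuple $S=(S_1,\dots,S_n)$ of
positive semidefinite matrices of order $d+1$. With $\bar\beta=(\beta,1)$, the
cost is
\[
F_S(x)=\frac1n\sum_{i=1}^n\bar\beta_{z_i}^\T S_i\bar\beta_{z_i}
+\rho(\beta_1)+\rho(\beta_2).
\]
The penalty $\rho\ge0$ is a fixed convex function, possibly zero, that is
invariant under permutations and sign changes of coordinates.
\end{definition}

A sample gives $S_i=(X_i,-y_i)(X_i,-y_i)^\T$, and then $F_S$ is penalized least
squares. A general $S_i$ is an average of samples that share one label. Thus
$\cC$ is the convex hull of all data sets. The invexity claim of \cite{BH}
extends to this whole set: its kernel does not depend on the data, and
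inequalities with a common kernel can be averaged.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{L^p}$ for
norms of random variables, and $|B|=(B^2)^{1/2}$ for a symmetric matrix $B$. The
\emph{nonnegative rank} of a matrix $M$ is the least $r$ for which
$M_{ab}=\inner{A_a}{B_b}$ with $A_a,B_b\in\real_+^r$. The \emph{psd rank} is
defined in the same way, with positive semidefinite matrices of order $r$.

\section{Invex Relaxations}\label{sec:relax}

\begin{definition}[Relaxation]
A relaxation of a problem is a program
\begin{equation}\label{eq:program}
\min_{u\in\real^N} f_c(u)\quad\text{such that}\quad
G_1(u)\succeq0,\ \dots,\ G_l(u)\succeq0,\quad h(u)=0,
\end{equation}
together with a feasible \emph{lift} $u_x$ of each solution $x$, such that
$f_c(u_x)=F_c(x)$ for all $c\in\cC$. All functions are $C^1$ in $u$, the
objective is affine in $c$, and the constraints and lifts do not depend on $c$.
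The \emph{size} is the sum of the orders of the symmetric matrices $G_j$. The
relaxation is \emph{scalar} if every order is one.
\end{definition}

Variables and equations are not counted, and the functions need not be
efficiently computable. This strengthens the lower bounds. In our constructions
the number of variables is polynomial in the size and in $D$. An $\ell_1$
penalty can be written with epigraph variables.

A feasible $u$ is a KKT point if there are multipliers $Z_j\succeq0$ and
$\lambda$ with
\begin{equation}\label{eq:kkt}
\nabla f_c(u)=\sum_j DG_j(u)^*Z_j+Dh(u)^\T\lambda,\qquad Z_jG_j(u)=0 .
\end{equation}

\begin{definition}[Invex and exact relaxations]
A relaxation is \emph{invex} if, for every $c\in\cC$, every KKT point is a
global minimizer. It is \emph{exact} if $u_x$ is a KKT point whenever $x$ is
optimal for $c$.
\end{definition}

This is Martin's notion of invexity, and Hanson's condition implies it. Under a
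constraint qualification, an invex relaxation is exact precisely when its
optimal value is always $\opt$.

The definition cannot be loosened much without trivializing the question. With
arbitrary dependence on $c$, one could minimize the distance to an optimal
solution. Without differentiability, one could minimize
$\inner cu+2\,\mathrm{dist}(u,K)$. If approximate values sufficed, one smooth
convex constraint would describe a body arbitrarily close to $K$.

\begin{definition}[Regular relaxation]
A \emph{regular} relaxation of size $m$ is either of the following.
\begin{enumerate}
\item An invex relaxation of size $m$ with \emph{nondegenerate} constraints.
This means that at each feasible $u$, the map sending $(Z_j,\lambda)$ to the
right side of the first equation in \eqref{eq:kkt} is injective on symmetric
$Z_j$ with $Z_jG_j(u)=0$. Here \emph{stationary} means KKT.
\item A \emph{strict-saddle} relaxation. This is a $C^2$ objective $f_c$, affine
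in $c$ and with lifts as above, on a manifold of dimension $m$ without boundary,
all of whose stationary points are global minimizers. Here \emph{stationary}
means that the gradient is zero and the Hessian is positive semidefinite.
\end{enumerate}
In both cases, exact means that lifts of optimal solutions are stationary.
\end{definition}

For scalar constraints, nondegeneracy is linear independence of the active
gradients. Products of boxes, simplices and semidefinite cones are
nondegenerate.

The program of \cite{BH} has the form \eqref{eq:program}, but it is not invex.
Take $d=1$, with $n/2$ copies of each of the samples $(1,1)$ and $(1,-1)$. In
the notation of that paper, $t=0$, $W=U=\mathrm{diag}(0,1)$ is a KKT point of
value $n+\lambda_1+\lambda_2$. The planted solution has value
$4(\lambda_1+\lambda_2)$, which is smaller if $\lambda_1+\lambda_2<n/3$. The gap
in the argument is that the kernel $\eta_W=-\overline W$ does not respect the
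constraint $W_{d+1,d+1}=1$. We therefore ask whether any relaxation can do the
job.

\section{Main Results}

\subsection{Local Invariants and Assumptions}

For a facet $H$ of $K$, let $\ell_H\ge0$ be an affine inequality defining it.
The \emph{local slack matrix} at a vertex $v$ has entries $\ell_H(x)$, where $H$
ranges over the facets containing $v$ and $x$ ranges over all vertices. Let
$r_+(K)$ and $\rpsd(K)$ be its largest nonnegative rank and its largest psd
rank, over all $v$. Let $\deg(K)$ be the largest number of edges at a vertex.

The next two assumptions are used only for random data.

\begin{assumption}[Irrelevant Covariates]\label{ass:design}
There is a set $R$ of coordinates with $d':=d-|R|\ge s^3$, where $s\ge2$. The
responses and the covariates in $R$ are fixed. The remaining covariates
$g_1,\dots,g_n$ are independent $N(0,I_{d'})$ vectors.
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
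A fixed solution $\hat x$ has both vectors supported in $R$. For constants
$\sigma\in(0,1)$ and $b\ge1$, we have $F_S(\hat x)\ge\sigma^2$,
$\frac1n\sum_iy_i^4\le b$, and $\rho(\theta)\le\sigma^2/8$ for all $s$-sparse
unit vectors $\theta$.
\end{assumption}

These assumptions describe the primal-dual witness method. In \eqref{eq:model}
with standard Gaussian covariates, let $R$ be the union of the true supports,
and condition on the responses and the covariates in $R$. Let $\hat x$ be the
best solution supported in $R$. A relaxation that is tight and recovers the
supports has $u_{\hat x}$ as a minimizer. The bound $F_S(\hat x)\ge\sigma^2$
says that the fit leaves a constant residual.

\subsection{Main Theorems}

\begin{theorem}[Size of invex relaxations]\label{thm:main}
For every polytope $K\subset\real^D$, the least size $m$ of an exact invex
relaxation satisfies
\[
r-1\ \le\ m\ \le\ (D+1)(r+1),
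\]
where $r=\rpsd(K)$. The same holds for scalar relaxations with $r=r_+(K)$. The
upper bound is attained by a $C^\infty$ program with compact sublevel sets in
which every local minimizer is a KKT point.
\end{theorem}

\begin{theorem}[Size of regular relaxations]\label{thm:degree}
For each of the two kinds of regular relaxation, the least size $m$ of an exact
one satisfies
\[
\deg(K)\ \le\ m\ \le\ 2(D+1)\deg(K).
\]
\end{theorem}

Every linear formulation of the perfect matching polytope on $k$ nodes has
$2^{\Omega(k)}$ inequalities \cite{Rot}. A non-convex objective removes this
obstacle.

\begin{corollary}\label{cor:matching}
Perfect matching on the complete graph with $k$ nodes has an exact invex
relaxation whose feasible set is a polytope with $O(k^5)$ facets. Every feasible
$u$ satisfies $f_c(u)-\opt\le k^{O(1)}(\Gamma+\sqrt\Gamma)$, where
$\Gamma=\max_{u'}\inner{\nabla f_c(u)}{u-u'}$ is the stationarity gap over
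feasible $u'$.
\end{corollary}

\begin{corollary}\label{cor:hard}
If $n\ge2s+1$ and $d\ge s$, every exact invex relaxation of Standard MLR has
size $2^{s^{\Omega(1)}}$, and every scalar one has size $2^{\Omega(s)}$. For the
cut and traveling salesman polytopes on $k$ nodes, the size is
$2^{k^{\Omega(1)}}$.
\end{corollary}

\begin{corollary}\label{cor:saddle}
The least dimension of an exact strict-saddle relaxation of the cut polytope on
$k$ nodes is $2^{k-1}-1$. For bipartite perfect matching on $k+k$ nodes, it is
at least $(k-1)!$.
\end{corollary}

For example, take any $C^2$ family of distributions on cuts that contains the
point masses, such as the output of a neural network or of a variational quantum
circuit. If it has fewer than $2^{k-1}-1$ parameters, then for some real edge
weights the expected cut value has a suboptimal second-order critical point.

The last theorem drops exactness. It asks only for success on typical data.

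\begin{theorem}[Sample barrier]\label{thm:random}
There are $\delta,C>0$, depending only on $\sigma$ and $b$, with the following
property. Under Assumptions~\ref{ass:design} and~\ref{ass:noise}, suppose that
in some regular relaxation of Standard MLR of size $m$, the point $u_{\hat x}$
is stationary with probability at least $1-\delta$. Then
\[
n\ \ge\ \frac{s^2}{C\log^C(m+d)} .
\]
\end{theorem}

In particular, if $d=s^{O(1)}$ and $n\le s^{2-\epsilon}$, the size must be
$\exp(s^{\Omega(\epsilon)})$.

\section{Theoretical Analysis}

For the lower bounds we fix a point and let the instance vary. For the upper
bounds we glue together convex descriptions of $K$ near its vertices.

\subsection{KKT Conditions at a Fixed Lift}\label{sec:lower}

Extend $f_c$ affinely in $c$ to the ambient space of instances. Let $\cK(u)$ be
the set of $c$ for which $u$ is stationary. Once $u$ is fixed, the conditions
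\eqref{eq:kkt} are affine in $(c,Z,\lambda)$, however nonlinear the program is.
So $\cK(u)$ is convex. If stationary points are global minimizers, then
\begin{equation}\label{eq:sound}
c\in\cK(u_x)\cap\cC\quad\Longrightarrow\quad
F_c(x)=f_c(u_x)\le f_c(u_{x'})=F_c(x')\quad\text{for all solutions }x'.
\end{equation}

\begin{lemma}\label{lem:factor}
Let $u$ be feasible for a program \eqref{eq:program} of size $m$, and let $\cA$
be an affine space of instances. Let $c_1,c_2,\dots\in\cK(u)\cap\cA$, and let
$\phi_1,\phi_2,\dots$ be affine functions that are nonnegative on
$\cK(u)\cap\cA$. Then the matrix $(\phi_j(c_i))$ has psd rank at most $m+1$. If
the program is scalar, it has nonnegative rank at most $m+1$.
\end{lemma}

\begin{lemma}\label{lem:pencil}
For a regular relaxation of size $m$, the set $\cK(u)$ is defined by affine
equations and one inequality $\Sigma(c)\succeq0$, where $\Sigma$ is an affine
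matrix function of order at most $m$. If $\cK(u)$ agrees near $0$ with a
full-dimensional polyhedral cone with $E$ facets, then $m\ge E$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:local}.

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main}
and~\ref{thm:degree}]
Let $N_v$ be the cone of all $c$ for which the vertex $v$ is optimal. By
exactness and \eqref{eq:sound}, the sets $\cK(u_v)$ and $N_v$ agree in the unit
ball. Since $\cK(u_v)$ is convex and contains $0$, it lies in $N_v$. Apply
Lemma~\ref{lem:factor} to the unit inner normals of the facets at $v$ and the
functions $\phi_x(c)=\inner{c}{x-v}$. The resulting matrix is the local slack
matrix, so $m+1\ge r$. The cone $N_v$ is full-dimensional and has one facet for
each edge at $v$. Lemma~\ref{lem:pencil} therefore gives $m\ge\deg(K)$ for
regular relaxations.
\end{proof}

\subsection{Construction of the Relaxation}\label{sec:upper}

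Let $K_v=\{p\in\aff K:\ell_H(p)\ge0\text{ for all }H\ni v\}$ be the cone of $K$
at $v$. Let $\pi$ be the Euclidean projection onto $K$.

\paragraph{Local models.}
Take a factorization $\ell_H(x)=\inner{A_H}{B_x}$ of order $r$ of the local
slack matrix at $v$. Consider the matrices $B\succeq0$ for which some
$p\in\aff K$ satisfies $\ell_H(p)=\inner{A_H}{B}$ for all $H\ni v$. They form an
affine slice of the semidefinite cone, and $p$ is an affine function of $B$. The
image of the slice contains $K$ and lies in $K_v$.

Restrict to the range of a relative interior point of the slice, and make that
point the identity by a congruence. The slice becomes
$\{w\in\real^{r^2}:I+\cL_v(w)\succeq0\}$, where $\cL_v$ is linear and of order
$r$ after padding with zeros. Write $p=P_v(w)$. Rescale $w$ so that every vertex
has a preimage of norm at most one. Then
\begin{equation}\label{eq:sandwich}
K\subseteq P_v(W_v)\subseteq K_v,\qquad
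W_v=\{w:I+\cL_v(w)\succeq0,\ \|w\|\le1\}.
\end{equation}
For a nonnegative factorization, the same steps give a diagonal $\cL_v$.

\paragraph{Shifted grids.}
Let $\varepsilon_K$ be the least distance within $\aff K$ from a vertex to the
hyperplane of a facet not containing it. Put $L=3(D+1)/\varepsilon_K$ and
$\eta=1/(L\sqrt D)$. For $j=0,\dots,D$, tile $\real^D$ by cubes of side $\eta$,
shifted by $\frac{j\eta}{D+1}\one$. Each coordinate of a point is at distance
less than $\eta/(2D+2)$ from the walls of at most one grid. So in some grid, the
point is at least that far from all walls.

Hence there is a smooth partition of unity $\omega_0,\dots,\omega_D$ in which
$\omega_j$ vanishes near the walls of grid $j$. It is obtained by normalizing
products of one-dimensional bump functions. Also choose smooth
$\chi_j:\real^D\to[0,1]$ that vanish near those walls and equal $1$ on a
neighborhood of $\supp\omega_j$.

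For a cube with center $a_0$, write $\pi(a_0)$ as a convex combination of at
most $D+1$ vertices. Label the cube with a vertex $v$ of largest weight. Let
$v_j(a)$ be the label of the cube of grid $j$ containing $a$. Define
\[
\varphi_{c,a}(p)=\inner cp+\tfrac L2\|a-p\|^2,\qquad
e_c(a)=\min_{p\in K}\varphi_{c,a}(p).
\]
The minimum is attained at $\pi(a-c/L)$, and $e_c\ge\opt$. The function $e_c$ is
the Moreau envelope of the problem.

Suppose $a$ lies in a cube labeled $v$ and $\|c\|\le1$. Every facet missing $v$
is at distance at least $\varepsilon_K/(D+1)=3/L$ from $\pi(a_0)$, whereas
$\|\pi(a-c/L)-\pi(a_0)\|\le2/L$. So all facets through $\pi(a-c/L)$ contain $v$.
By strict convexity,
\begin{equation}\label{eq:prox}
\pi(a-c/L)\text{ is the unique minimizer of }\varphi_{c,a}
\text{ on every set between }K\text{ and }K_v .
\end{equation}

\paragraph{The program.}
The variables are a point $a\in\real^D$ and vectors $w_0,\dots,w_D$. With
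$p_j=P_{v_j(a)}(w_j)$, the program is
\begin{equation}\label{eq:construction}
\min\ \sum_{j=0}^D\omega_j(a)\,\varphi_{c,a}(p_j)\quad\text{such that}\quad
I+\chi_j(a)\cL_{v_j(a)}(w_j)\succeq0,\quad 1-\|w_j\|^2\ge0\quad(0\le j\le D).
\end{equation}
The label $v_j(a)$ changes only where $\omega_j$ and $\chi_j$ vanish
identically, so all functions are smooth. The size is $(D+1)(r+1)$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
If $\omega_j(a)>0$, then $\chi_j(a)=1$ and feasibility means
$w_j\in W_{v_j(a)}$. By \eqref{eq:sandwich} and \eqref{eq:prox}, every feasible
point has value at least $e_c(a)\ge\opt$. The sublevel sets are compact because
$e_c$ is coercive.

To lift a vertex $x$, take $a=x$. Choose $w_j\in W_{v_j(x)}$ with $p_j=x$ when
$\omega_j(x)>0$, and $w_j=0$ otherwise. This point is feasible and has value
$\inner cx$.

At any feasible point, the direction $(0,-w_0,\dots,-w_D)$ makes all linearized
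constraints strictly positive definite. So Robinson's constraint qualification
holds, and every local minimizer is a KKT point \cite[Chapter~3]{BS}. In
particular, the relaxation is exact.

Now take any KKT point, with multipliers $Z_j\succeq0$ and $\nu_j\ge0$ for the
two constraints of block $j$. If $\omega_j(a)>0$, the conditions in $w_j$ are
the KKT conditions of a convex problem. By \eqref{eq:prox},
$p_j=p:=\pi(a-c/L)$.

The constraints contribute nothing to the condition in $a$. Indeed, if
$\nabla\chi_j(a)\ne0$, then $\omega_j(a)=0$, and the condition in $w_j$ reads
$\chi_j\cL^*Z_j=2\nu_jw_j$. Pairing it with $w_j$ and using complementary
slackness gives $-\tr Z_j=2\nu_j\|w_j\|^2$. Hence $Z_j=0$.

Since $\nabla\omega_j(a)=0$ whenever $\omega_j(a)=0$, the condition in $a$
becomes
\[
0=\sum_j\nabla\omega_j(a)\,e_c(a)+\sum_j\omega_j(a)L(a-p)=L(a-p).
\]
Thus $a=\pi(a-c/L)$, which says that $a$ minimizes $\inner{c}{\cdot}$ on $K$.
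The value at the KKT point is $e_c(a)=\opt$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:degree}]
The edge directions at $v$ generate $K_v-v$. Let $P_v(w)=v+\sum_iw_i\,d_{v,i}$,
where the $d_{v,i}$ are sufficiently long edge directions, padded with zeros.
Then $K\subseteq P_v(W)\subseteq K_v$ for the fixed box $W=[0,1]^{\deg(K)}$.
Replace the constraints of \eqref{eq:construction} by $w_j\in W$. They are
nondegenerate, have size $2(D+1)\deg(K)$, and do not involve $a$. The preceding
proof applies.

For a strict-saddle relaxation, substitute $w=\sin^2\vartheta$ in every
coordinate. Consider a second-order critical point. Its first derivatives give
$\partial_wf=0$ when $0<w<1$. Its second derivatives give $\partial_wf\ge0$ when
$w=0$, and $\partial_wf\le0$ when $w=1$. So it maps to a KKT point and is
globally optimal. The dimension is $D+(D+1)\deg(K)$.
\end{proof}

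Corollaries~\ref{cor:matching} and~\ref{cor:saddle}, and the polytope cases of
Corollary~\ref{cor:hard}, are proved in Appendix~\ref{app:polytopes}.

\subsection{Going back to MLR}

\begin{proof}[Proof of Corollary~\ref{cor:hard} for MLR]
We show that $m+1$ is at least the rank of the local slack matrix of the cut
polytope on $s$ nodes at the empty cut. Appendix~\ref{app:polytopes} bounds that
rank.

Our instances involve only the first $s$ coordinates. Setting the others to zero
does not increase $\rho$, so we work in $\real^s$. For edge weights $c$, put
$Q_c(\beta)=\frac14\sum_{j<j'}c_{jj'}(\beta_j-\beta_{j'})^2$. The local slack
matrix is $(Q_{c_H}(t))$, where $t\in\{\pm1\}^s$ and the $c_H$ are the facet
normals. Fix $\epsilon>0$ and let $c'_H=c_H+\epsilon\one$. Then
$Q_{c'_H}(t)>0$ for all $t\ne\pm\one$. Choose $M$ so that
$Q_c+M\|\cdot\|^2\ge0$ for all $c$ in a ball about $0$ containing every $c'_H$.

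For a large $L\ge M$, let the terms $\frac1n\bar\beta^\T S_i\bar\beta$ be
\[
L(\beta_j-1)^2,\quad L(\beta_j+1)^2\quad(1\le j\le s),\qquad
Q_c(\beta)+M\|\beta\|^2,
\]
with the remaining terms zero. As $c$ varies, these tuples form an affine space
$\cA$. They belong to $\cC$ when $c$ is in the ball.

For $t\in\{\pm1\}^s$, assign the terms $L(\beta_j-t_j)^2$ and the last term to
component $1$, and the others to component $2$. By symmetry and strong
convexity, the minimizers for this labeling at $c=0$ are $\beta_1=a_1t$ and
$\beta_2=-a_2t$. The scalars $a_1,a_2$ do not depend on $t$, and tend to $1$ as
$L\to\infty$. Call this solution $x_t$. Its cost at $c$ is $F^0+a_1^2Q_c(t)$,
where $F^0\le Ms+2\rho(\one)$ does not depend on $t$ or $c$.

We claim that for large $L$, the solution $x_\one$ is optimal at $c=0$ and at
every $c'_H$. A labeling that gives both terms of some coordinate to one
component costs at least $2L>F^0$. Every other labeling is that of some $x_t$,
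up to swapping components and relabeling zero terms. By strong convexity, it
costs at least
\[
F^0+\min_\beta\big[L\|\beta-a_1t\|^2+Q_c(\beta)\big].
\]
The minimum is $0$ if $c=0$. It is also $0$ if $t=\pm\one$, because then
$Q_c(\beta)=Q_c(\beta-a_1t)$. Otherwise it tends to $Q_c(t)>0$ as $L\to\infty$.
This proves the claim.

By exactness, $\cK(u_{x_\one})\cap\cA$ contains $0$ and all $c'_H$. By
\eqref{eq:sound}, each $c\mapsto Q_c(t)$ is nonnegative on this set near $0$.
By convexity it is nonnegative on the whole set. Lemma~\ref{lem:factor} bounds
the rank of $(Q_{c'_H}(t))$ by $m+1$. Both ranks are lower semicontinuous
\cite{BCR,FGPRT}, so we may let $\epsilon\to0$.
\end{proof}

\subsection{Fooling the Witness on Random Data}

By Lemma~\ref{lem:pencil}, stationarity of $u_{\hat x}$ is decided by one matrix
inequality. We show that if the inequality usually holds, then it also holds for
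an instance in which a better solution is hidden among the irrelevant
covariates.

The difficulty is that positivity gives no upper bound on the fluctuations of
the matrix. An example is $\sum_ig_ig_i^\T$ with $n\ll d'$. The next two lemmas
discard the large positive part, at an arbitrarily small cost in the mean.

\begin{lemma}\label{lem:negative}
For every $\epsilon>0$ there is $\delta>0$ with the following property. Let
$\Sigma(g)$ be a symmetric matrix, of any order, whose entries are polynomials
of degree at most two in a standard Gaussian vector. Suppose
$\prob(\Sigma\succeq0)\ge1-\delta$. Then $\E\Sigma\succeq0$, and every
$\Sigma(g)$ vanishes on the kernel of $\E\Sigma$. If $\E\Sigma=I$, then
$\xi:=\max(0,-\lambda_{\min}(\Sigma))$ satisfies $\|\xi\|_{L^2}\le\epsilon$.
\end{lemma}

\begin{lemma}\label{lem:harmonic}
For every $\gamma\in(0,1)$ there are $\epsilon,C_\gamma>0$ with the following
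property. Let $\Sigma=\sum_i\Sigma_i(g_i)$ be a sum of independent,
square-integrable symmetric matrices, with $\E\Sigma=I$ and
$\|\xi\|_{L^2}\le\epsilon$. Then there are symmetric matrices $Y_i(g_i)$ with
\[
\E Y_i=0,\qquad \sum_i\E Y_i^2\preceq C_\gamma I,\qquad
\Sigma\succeq-3\gamma I+\sum_iY_i\quad\text{almost surely}.
\]
\end{lemma}

The third lemma says that such $Y_i$ cannot detect a sparse direction.

\begin{lemma}\label{lem:plant}
Let $g\sim N(0,I_{d'})$, where $d'\ge s^3$ and $s$ exceeds an absolute constant.
Let $Y_1(g),\dots,Y_n(g)$ be symmetric matrices of order at most $m$, with
$\E Y_i=0$ and $\sum_i\E Y_i^2\preceq I$. Let $\psi_1,\dots,\psi_n$ be univariate
polynomials of degree at most $q$ and Gaussian $L^2$ norm at most one. Put
$\Lambda=\log(m+d')$. There are signs $\tau_i$ and an $s$-sparse unit vector
$\theta$ with
\[
\Big\|\sum_i\E\big[\psi_i(\tau_i\inner g\theta)\,Y_i(g)\big]\Big\|
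\le C_q\Big(\frac{\Lambda^q\sqrt n}{s}+\frac{\Lambda^{3/2}}{\sqrt s}\Big).
\]
\end{lemma}

These lemmas are proved in Appendices~\ref{app:negative}--\ref{app:plant}.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Suppose $n<s^2/(C\log^C(m+d))$, with $C$ large. Since $n\ge1$, this also forces
$s$ to exceed a large power of $\log(m+d)$. Put $\gamma=\sigma^2/(64b)$ and
$B=4\sqrt b/\sigma$.

Apply Lemma~\ref{lem:pencil} at $u_{\hat x}$. Its affine equations become
polynomial equations in $g=(g_1,\dots,g_n)$. They hold with positive
probability, so they hold identically. Its matrix becomes
$\Sigma(g)=\sum_i\Sigma_i(g_i)$, with quadratic entries. By
Lemma~\ref{lem:negative}, we may remove the common kernel and normalize
$\E\Sigma=I$. For small $\delta$, Lemma~\ref{lem:harmonic} supplies the matrices
$Y_i$.

Let $\zeta\sim N(0,1)$. For each $y\in[-B,B]$ there is a polynomial $\psi\ge0$
with
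\[
\E\psi(\zeta)=1,\qquad \E[\psi(\zeta)(y-\zeta)^2]<\sigma^2/16 .
\]
To find one, take a density concentrated near $y$, and approximate its square
root by a polynomial in the Gaussian $L^2$ space with weight $1+\zeta^2$. Then
square and normalize. The strict inequality is open in $y$, so finitely many
polynomials cover $[-B,B]$. Their degrees and norms depend only on $\sigma$ and
$b$. Let $\psi_i$ be such a polynomial for $y_i$ if $|y_i|\le B$, and let
$\psi_i=1$ otherwise.

After rescaling, Lemma~\ref{lem:plant} gives $\tau$ and $\theta$ for which the
norm in that lemma is at most $\gamma$. Let $S_i'$ be the expectation of $S_i$
when $g_i$ has density
\[
4\gamma+(1-4\gamma)\,\psi_i(\tau_i\inner{g_i}{\theta})
\]
with respect to the Gaussian measure. Then $S'\in\cC$, and $S'$ satisfies the
affine equations. Since $\Sigma$ is affine in the instance,
\[
\Sigma(S')\succeq4\gamma I+(1-4\gamma)(-3\gamma-\gamma)I\succeq0 .
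\]
So $u_{\hat x}$ is stationary for $S'$.

The cost of $\hat x$ does not involve $g$, and remains at least $\sigma^2$.
Compare it with the solution $\beta_1=\theta$, $\beta_2=-\theta$, whose labels
are given by the signs $\tau_i$. Under the densities $\psi_i$, the samples with
$|y_i|\le B$ contribute at most $\sigma^2/16$. The others contribute at most
$\frac1n\sum_i2y_i^4/B^2\le\sigma^2/8$. The Gaussian part of the mixture
contributes at most $4\gamma(1+\sqrt b)\le\sigma^2/8$, and the penalties at most
$\sigma^2/4$. The total is less than $\sigma^2$, contradicting \eqref{eq:sound}.
\end{proof}

\section{Concluding Remarks}

A linear or semidefinite formulation must describe the whole polytope with one
system of inequalities. An invex relaxation needs to describe only one vertex
cone at a time, and this is the entire difference between the two. The saving is
exponential for matching, and it does not rescue MLR.

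Three limits of the results should be stated. First, we require the landscape
property on a convex set of instances. Our theorems do not cover landscapes that
are benign only for typical data. Second, Corollary~\ref{cor:matching} concerns
expressive power and is not a new matching algorithm, since labeling the cubes
uses projection onto the polytope. Third, Theorem~\ref{thm:random} does not
cover degenerate constraints, such as an entrywise $\ell_1$ penalty on a
semidefinite variable. Removing this restriction would give an average-case
lower bound against all semidefinite relaxations, which we leave open.

\appendix

\section{Proofs of Lemmas~\ref{lem:factor} and~\ref{lem:pencil}}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
This is the duality step of \cite{Yan,GPT}, applied to the multipliers. Let
$\mathcal T$ be the set of triples $(c,Z,\lambda)$ that satisfy \eqref{eq:kkt}
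with $c\in\cA$ and $Z=\bigoplus_jZ_j\succeq0$. Restrict $Z$ to the range of a
multiplier of maximal rank. Then $\mathcal T$ is a strictly feasible conic
system, on which $\phi_j(c)$ is bounded below by $0$. Strong duality with
attainment gives $B_j\succeq0$ and $\nu_j\ge0$ such that
$\phi_j(c)=\inner{B_j}{Z}+\nu_j$ on $\mathcal T$. Choose a multiplier $Z^{(i)}$
for each $c_i$. Then
$\phi_j(c_i)=\inner{B_j\oplus\nu_j}{Z^{(i)}\oplus1}$. For scalar constraints,
all these matrices can be taken diagonal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pencil}]
For a strict-saddle relaxation, take the gradient and the Hessian in a chart.
For nondegenerate constraints, \eqref{eq:kkt} has a symmetric solution exactly
when $\nabla f_c(u)$ lies in a fixed subspace. The solution is then unique and
affine in $c$. Take $\Sigma(c)=\bigoplus_jZ_j(c)$.

For the second statement we use the standard degree argument (see \cite{HV}).
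Since $\cK(u)$ has interior, its affine equations are trivial. Suppose
$\Sigma(c_0)w=0$ at an interior point $c_0$. The affine function
$w^\T\Sigma(c)w$ is nonnegative near $c_0$ and zero there, so it vanishes
identically. Hence $\Sigma(c)w=0$ on an open set, and thus everywhere. After
removing this common kernel, $\det\Sigma(c)$ is a non-zero polynomial of degree
at most $m$. It vanishes on the boundary of $\cK(u)$, and therefore on $E$
distinct hyperplanes. So $m\ge E$.
\end{proof}

\section{Proofs of the Corollaries for Polytopes}\label{app:polytopes}

\begin{proof}[Proof of Corollary~\ref{cor:matching}]
Here $D=\binom k2$. By Edmonds's theorem, the facets are among the inequalities
$x_e\ge0$ and $x(\partial U)\ge1$, where $U$ is an odd set of nodes and
$\partial U$ is the set of edges crossing it. We first give the local
factorization, which is essentially that of \cite{VE}.

Fix a perfect matching $M$ and orient its edges. If the inequality for $U$ is
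tight at $M$, exactly one edge $f\in M$ crosses $U$. After complementing $U$, we
may assume that $f$ leaves it. Given another perfect matching $M'$, define a
path from the tail of $f$ to its head. It is $f$ itself if $f\in M'$. Otherwise
it is the rest of the cycle of $M\triangle M'$ through $f$. This path leaves $U$
once more often than it enters, and it crosses only along edges of $M'$. So
\[
|\partial U\cap M'|-1=2\,\#\{\text{arcs of the path entering }U\}
+\#\{\text{edges of }M'\text{ off the path that cross }U\}.
\]
Together with the inequalities $x_e\ge0$, this is a nonnegative factorization.
Its coordinates are the edges, the pairs $(f,\text{arc})$ and the pairs
$(f,\text{edge})$. Their number is $r\le k^3$, and the vectors $B_{M'}$ have
entries in $\{0,1\}$.

Let $W$ be the polytope of pairs $(p,B)\in[0,1]^{D}\times[0,1]^r$ with
$p\in\aff K$ and $\ell_H(p)=\inner{A_H}{B}$ for all $H\ni M$. Its projection
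lies between $K$ and $K_M$. Every vertex $v$ is the image of $M$ under a
permutation of the nodes. Let $P_v$ be the projection followed by that
permutation. Use the objective of \eqref{eq:construction} on the polytope
$[0,1]^D\times W^{D+1}$, which has $O(k^5)$ facets. Lifts are defined as before.

Fix a feasible $(a,w)$, and put $\Delta(a')=f_c(a',w)-e_c(a')$. By
\eqref{eq:prox}, $\Delta\ge0$ on $\real^D$. Convexity in $w$ gives
$\Delta(a)\le\Gamma$. The inequalities above have coefficients in $\{0,1\}$, so
$\varepsilon_K\ge D^{-1/2}$. Hence $L$ and the first two derivatives of the
$\omega_j$ are $k^{O(1)}$. The envelope $e_c$ is convex with $L$-Lipschitz
gradient. So $\nabla\Delta$ is $k^{O(1)}$-Lipschitz on the unit ball about $a$.

A step of length $\min(1,\sqrt\Gamma)$ against the gradient cannot make $\Delta$
negative. This gives $\|\nabla\Delta(a)\|\le k^{O(1)}(\Gamma+\sqrt\Gamma)$, also
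in the limit $\Gamma=0$. For an optimal vertex $x^*$,
\[
f_c(a,w)-\opt\le\Gamma+\inner{\nabla e_c(a)}{a-x^*}
\le2\Gamma+\sqrt D\,\|\nabla\Delta(a)\| .
\]
This is the claimed bound, and its case $\Gamma=0$ is invexity. Exactness
follows because $f_c\ge\opt$ and the constraints are linear.
\end{proof}

\begin{proof}[Local ranks for Corollary~\ref{cor:hard}]
The cut polytope on $k+1$ nodes is linearly isomorphic to the correlation
polytope $\mathrm{COR}_k=\mathrm{conv}\{tt^\T:t\in\{0,1\}^k\}$, with the empty
cut mapped to $0$. Its valid inequalities are the quadratic polynomials that are
nonnegative on $\{0,1\}^k$. Its full slack matrix has nonnegative rank
$2^{\Omega(k)}$ \cite{FMPTW} and psd rank $2^{k^{\Omega(1)}}$ \cite{LRS}.

Let $Q$ be such a polynomial. For large $M$, the polynomial
\[
\widetilde Q(t_0,t)=Q(t)+(1-t_0)\Big(M\sum_jt_j-Q(0)\Big)
\]
is nonnegative on $\{0,1\}^{k+1}$, vanishes at $0$, and equals $Q$ when $t_0=1$.
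A valid inequality that is tight at a vertex is a nonnegative combination of the
facet inequalities there. So both ranks of the local slack matrix of
$\mathrm{COR}_{k+1}$ at $0$ are at least those of the full slack matrix of
$\mathrm{COR}_k$.

The traveling salesman polytope on $O(k^2)$ nodes has a face that projects onto
$\mathrm{COR}_k$ \cite{FMPTW}. Pull back an inequality that is tight at $0$, and
add a large multiple of the inequality defining the face. The result is valid,
is tight at any vertex of the face above $0$, and has the same slacks on the
face. So the local ranks transfer. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:saddle}]
Any two of the $2^{k-1}$ vertices of the cut polytope are adjacent \cite{BM}.
Two permutation matrices are adjacent when they differ by a single cycle
\cite{BR}, which gives degree at least $(k-1)!$. Theorem~\ref{thm:degree} gives
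both lower bounds. For cuts, equality is attained by
$f_c(u)=\sum_xu_x^2\inner cx$ on the unit sphere of $\real^{2^{k-1}}$. Indeed,
every second-order critical point of a quadratic form on a sphere is a
minimizer.
\end{proof}

\section{Proof of Lemma~\ref{lem:negative}}\label{app:negative}

We use Gaussian hypercontractivity \cite{Nel}. The Ornstein--Uhlenbeck operator
$T_\kappa\phi(g)=\E\,\phi(\kappa g+\sqrt{1-\kappa^2}\,g')$ is a contraction from
$L^2$ to $L^{1+\kappa^{-2}}$. In particular, a polynomial $p$ of degree at most
two satisfies $\|p\|_{L^4}\le3\|p\|_{L^2}$, and hence
$\|p\|_{L^2}\le9\|p\|_{L^1}$.

Put $\delta_0=36^{-2}$. If $\prob(p<0)\le\delta_0$, then
$\|p\|_{L^1}\le\E p+2\sqrt{\delta_0}\|p\|_{L^2}$. Therefore
\begin{equation}\label{eq:mean}
\|p\|_{L^2}\le18\,\E p .
\end{equation}
Take $\delta\le\delta_0$ and $p=w^\T\Sigma w$. This shows $\E\Sigma\succeq0$. If
$w$ is in the kernel of $\E\Sigma$, then $p$ is identically zero. So
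$\Sigma w=0$ on the event $\Sigma\succeq0$, and thus everywhere.

Now write $\Sigma=I+\Sigma^{(1)}+\Sigma^{(2)}$ in Hermite components. Let $J$ be
the indicator of $\Sigma\not\succeq0$. Given $t>0$, put $\kappa=(1+t)^{-1/2}$.
By hypercontractivity and Markov's inequality,
\[
\prob(T_\kappa J>\delta_0)\le(\sqrt\delta/\delta_0)^{2+t}.
\]
If $T_\kappa J(g)\le\delta_0$, then \eqref{eq:mean}, applied in the variable
$g'$, gives $T_\kappa\Sigma(g)\succeq0$. If this happens at both $g$ and $-g$,
then
\[
(1+t)I\pm\kappa^{-1}\Sigma^{(1)}(g)+\Sigma^{(2)}(g)\succeq0 .
\]
A convex combination of these two inequalities is $\Sigma(g)+tI\succeq0$. Hence
$\prob(\xi>t)\le2(\sqrt\delta/\delta_0)^{2+t}$. Integrating shows that
$\|\xi\|_{L^2}\to0$ as $\delta\to0$, uniformly in $\Sigma$. \qed

\section{Proof of Lemma~\ref{lem:harmonic}}

Assume $\epsilon\le\gamma$. Let $\xi_i=\E[\xi\mid g_i]-\E\xi$. These variables
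are orthogonal, with $\sum_i\E\xi_i^2\le\epsilon^2$. The remainder
$\xi^\perp=\xi-\E\xi-\sum_i\xi_i$ has $\|\xi^\perp\|_{L^2}\le\epsilon$. Define
\[
\Sigma'=\Sigma+\Big(\gamma+\E\xi+\sum_i\xi_i\Big)I,\qquad
\mu=1+\gamma+\E\xi\le3,\qquad V_i=\E[\Sigma'\mid g_i].
\]
Since $\Sigma+\xi I\succeq0$, we have
\[
V_i\succeq\gamma I,\qquad \Sigma'\succeq-|\xi^\perp|I,\qquad
\E V_i=\mu I,\qquad \Sigma'=\mu I+\sum_i(V_i-\mu I).
\]

Let $A_i=(\E V_i^{-1})^{-1}$ be the harmonic mean of $V_i$, and put
$W_i=V_i^{-1}A_i-I$. Then $\E W_i=0$, and direct expansion gives
\[
\E[W_i^\T V_iW_i]=-\E[V_iW_i]=\mu I-A_i=:R_i .
\]
It follows that $R_i\succeq0$, $\|A_i\|\le3$, $\|W_i\|\le4/\gamma$ and
$\E W_i^\T W_i\preceq R_i/\gamma$.

Let $\lambda$ be the top eigenvalue of $\sum_iR_i$, with unit eigenvector $w$.
We test $\Sigma'$ on the random vector $w'=w+\sum_iW_iw$. By independence, every
term in which some index occurs only once has mean zero. Hence
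\[
\E[w'^\T\Sigma'w']
=\mu+\sum_iw^\T\big(2\E[V_iW_i]+\E[W_i^\T V_iW_i]\big)w=\mu-\lambda .
\]
On the other hand, expanding the fourth moment gives
\[
\E\Big\|\sum_iW_iw\Big\|^4
\le3\Big(\sum_i\E\|W_iw\|^2\Big)^2+\sum_i\E\|W_iw\|^4
\le\frac{3\lambda^2}{\gamma^2}+\frac{16\lambda}{\gamma^3}.
\]
By Cauchy--Schwarz,
$\mu-\lambda\ge-\E[|\xi^\perp|\,\|w'\|^2]\ge-\epsilon\,C'_\gamma(1+\lambda)$.
For small $\epsilon$, this yields $\lambda\le\mu+\gamma\le4$.

Finally, $W_i^\T V_iW_i\succeq0$ is the inequality $V_i\succeq A_i-A_iW_i$,
where $A_iW_i$ is symmetric. Summing over $i$,
\[
\Sigma'\succeq\mu I-\sum_iR_i-\sum_iA_iW_i\succeq-\gamma I-\sum_iA_iW_i .
\]
Take $Y_i=-A_iW_i-\xi_iI$. Then $\E Y_i=0$ and
$\Sigma\succeq-3\gamma I+\sum_iY_i$. Since
$(A_iW_i)^2\preceq9W_i^\T W_i$, we have
$\sum_i\E Y_i^2\preceq(72/\gamma+2\epsilon^2)I$. \qed

\section{Proof of Lemma~\ref{lem:plant}}\label{app:plant}

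We use two inequalities from \cite{Tro}, for matrices of order at most $m$.
\begin{itemize}
\item[(a)] Let independent positive semidefinite matrices have norms at most
$U$, and let their sum have a mean of norm at most $\mu$. Then the sum has norm
at most $8\mu+Ut$, except with probability $me^{-t}$.
\item[(b)] For independent uniform signs $\tau_i$ and symmetric $A_i$ with
$\sum_iA_i^2\preceq I$, we have
$\prob(\|\sum_i\tau_iA_i\|\ge t)\le2me^{-t^2/2}$.
\end{itemize}

Let $h_l$ and $h_\alpha$ be the orthonormal Hermite polynomials in one and in
$d'$ variables. Write $\psi_i=\sum_lc_{il}h_l$, so that $|c_{il}|\le1$. For
multi-indices with $1\le|\alpha|\le q$, define
\[
B_\alpha=\sum_i\tau_i^{|\alpha|}c_{i,|\alpha|}\,\E[h_\alpha Y_i].
\]
Bessel's inequality gives $\sum_{i,\alpha}(\E[h_\alpha Y_i])^2\preceq I$. By
Cauchy--Schwarz, $\sum_\alpha B_\alpha^2\preceq nI$ for every choice of signs.
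Since $|B|\preceq\frac12(tI+B^2/t)$ for $t>0$, any family of $N$ multi-indices
satisfies
\begin{equation}\label{eq:family}
\sum_\alpha|B_\alpha|\preceq\sqrt{nN}\,I .
\end{equation}

Choose the signs uniformly. Independently, put each coordinate in a set $T$ with
probability $p=s/(2d')$, and let $\theta=\one_T/\sqrt{|T|}$. With probability at
least $0.9$, we have $s/4\le|T|\le s$. For a unit vector $\theta$,
\[
h_l(\inner g\theta)=\sum_{|\alpha|=l}\sqrt{l!/\alpha!}\;\theta^\alpha h_\alpha(g).
\]
Write $B_j$ for the matrices with $|\alpha|=1$. The norm to be bounded is then
at most
\begin{equation}\label{eq:split}
\frac{2}{\sqrt s}\Big\|\sum_{j\in T}|B_j|\Big\|
+\frac{4\sqrt{q!}}{s}\Big\|\sum_{\supp\alpha\subseteq T}|B_\alpha|\Big\| .
\end{equation}

\paragraph{The first term.}
By (b) and a union bound, $\max_j\|B_j\|=O(\sqrt\Lambda)$ with probability at
least $0.95$. Condition on such signs. By \eqref{eq:family}, the mean over $T$
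of $\sum_{j\in T}|B_j|$ has norm at most $p\sqrt{nd'}\le\sqrt{n/s}$. By (a), the
first term of \eqref{eq:split} is $O(\sqrt n/s+\Lambda^{3/2}/\sqrt s)$ with
overall probability at least $0.9$.

\paragraph{The second term.}
We show, for all signs, that
\begin{equation}\label{eq:restriction}
\E_T\Big\|\sum_{\supp\alpha\subseteq T}|B_\alpha|\Big\|
\le C_q\sqrt n\,\Lambda^q .
\end{equation}
The argument is an induction on partial expectations, in the style of
\cite{KV}. Fix $k\le q$. For a set $J$ of size $k$, put
$P_J=\sum_{\supp\alpha=J}|B_\alpha|$. This sum has at most $2^q$ terms. Under a
random coloring of the coordinates with $k$ colors, $J$ receives all colors with
probability $k!/k^k$. By convexity of the norm, it suffices to fix a coloring
and consider only the sets $J$ with one element of each color.

A \emph{pattern} makes one of three choices for each color. It fixes the
element of that color, or sums over all such elements with weight $p$, or sums
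over those in $T$. There are at most $(d'+2)^k$ patterns, and each defines a
positive semidefinite sum of the $P_J$. Say that a pattern has \emph{level} $l$
if it makes the third choice $l$ times.

At level $0$, suppose the second choice is made $j$ times. By
\eqref{eq:family}, the norm is at most $2^q\sqrt n\,(p\sqrt{d'})^j\le2^q\sqrt n$.

At level $l\ge1$, select a color with the third choice, and condition on $T$ in
all other colors. The pattern is then a sum of independent positive semidefinite
matrices. Each summand is zero or a pattern of level $l-1$, and the mean is a
pattern of level $l-1$. All of these are determined by the conditioning. By (a),
the bound grows by a factor of at most $8+t$, except with probability $me^{-t}$.

Take $t=C'_q\Lambda$ and a union bound over patterns. Except with probability
$(d')^{-q}$, the pattern of level $k$ has norm at most $2^q\sqrt n\,(8+t)^k$. By
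\eqref{eq:family}, its norm never exceeds $2^q\sqrt n\,(d')^{q/2}$. Summing over
$k$ proves \eqref{eq:restriction}.

By Markov's inequality, the second term of \eqref{eq:split} is at most
$C_q\Lambda^q\sqrt n/s$ with probability at least $0.9$, after enlarging $C_q$.
The three events of probability $0.9$ intersect, which gives the required
$\tau$ and $\theta$. \qed

\end{document}
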